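# On a dichotomy for honest confidence sets in likelihood-based nonparametric smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized regression model is considered in which the response follows a known regular parametric family, the regressor has no atoms, and the parameter is an unknown continuous function with values in a compact convex subset of $R^p$. A confidence set is called honest if it has the nominal coverage, averaged over the regressor, for every such function. A necessary and sufficient condition is obtained for honest sets to shrink. Outside a nowhere dense set of parameter values there are only two possibilities: the smallest expected diameter attainable at a given function is of exact order $n^{-1/4}$, or, at high confidence levels, it does not tend to zero. An integro-differential equation for the likelihood decides between them. With unknown location and scale functions, logistic and extreme value errors give the first case, while normal and Student errors give the second. In the first case a leave-one-out criterion bounds the error of local averaging estimates, bias included.

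*Keywords:* Average coverage; Cross-validation; Generalized regression model; Mixture; Pearson family; Weighted maximum likelihood

## 1. Introduction

Let $(Y_1,X_1),\ldots,(Y_n,X_n)$ be independent and identically distributed, and let $Y_i$ have density $f\{y\mid\theta(x)\}$ given $X_i=x$, where $f$ is known and $\theta$ is not. Following Staniswalis (1989), Chaudhuri and Dewanji (1995) studied weighted maximum likelihood estimates of $\theta$. Assuming only that $\theta$ is continuous, they split the error into an asymptotically normal term and a bias that vanishes at an unknown rate. They also argued that likelihood cross-validation tracks a weighted squared error, up to an additive term that depends on $\theta$. The criterion can therefore compare two estimates, but it does not say whether either is accurate. We ask for which models $f$ the data can certify the accuracy of a smoother when continuity is all that is assumed.

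At a fixed point this is not possible without further assumptions (cf. Low, 1997), so we average coverage over the regressor, as in Wahba (1983). Two opposite answers are known. For Gaussian errors with known variance, Li (1989) showed that the root mean squared error can be certified down to order $n^{-1/4}$ and no further. Baraud (2004) showed that knowledge of the variance is essential there, and Armstrong et al. (2022) turned moment bounds into intervals with average coverage. For binary responses, on the other hand, Barber (2020), extending Vovk et al. (2005), proved that honest intervals do not shrink at all. Lee and Barber (2021) proved the same for the mean of an unrestricted bounded response. Other positive results assume a minimal smoothness (Cai et al., 2014; Aronow and Lopatto, 2026) or a known ordering of the means (Delong et al., 2025).

We show that for every regular model with a compact convex parameter set, of any finite dimension, these two behaviors are the only ones outside a nowhere dense set of parameter values. We also give a criterion that tells them apart. Among one-parameter exponential families, only the binary one is of the second kind. Among regular location–scale families on the line, those that are of the second kind on every parameter set are exactly the normal and the Pearson type IV families. The logistic and extreme value families are of the first kind on every compact convex parameter set, although their scale function is unknown.

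## 2. Confidence sets and validation based on the model

The regressor has a nonatomic distribution $\mu$ on a compact subset of $R^d$. The function $\theta$ takes values in a compact convex set $\Theta\subset R^p$ with nonempty interior $\Theta^\circ$. We write $f_t$, $P_t$ and $E_t$ for the density, distribution and expectation of the response at parameter value $t$. The quantity of interest is $\tau\theta(x)$, where $\tau$ is a nonzero linear map, such as the identity or a coordinate.

Let $X\sim\mu$ be independent of the data. A measurable, possibly randomized, data-based family of sets $C_n(x)$ is *honest* at level $1-\alpha$, $0<\alpha<1$, if

$$\Pr{}_\theta\{\tau\theta(X)\in C_n(X)\}\ge 1-\alpha\quad\text{for every continuous }\theta\text{ with values in }\Theta. \tag{2.1}$$

Fix a continuous $\theta_0$ with values in $\Theta^\circ$, and put

$$w_n(\alpha)=\inf E_{\theta_0}\operatorname{diam}C_n(X),$$

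the infimum being over honest sets. These may be tailored to $\mu$ and $\theta_0$, so lower bounds on $w_n$ apply to every procedure at the given $\theta_0$. With each upper bound we give a procedure that uses a preliminary estimate in place of such knowledge.

A probability measure $G$ on $\Theta$ *represents* $t$ if $\int P_s\,G(ds)=P_t$. Define

$$\Delta(t)=\max\Big\{\int|\tau(s-t)|\,G(ds): G\text{ represents }t\Big\}.$$

Next, let $Q$ be the set of $t\in\Theta^\circ$ for which some bounded measurable $\psi$ satisfies

$$E_t\psi(Y)=0,\qquad E_s\psi(Y)\ge|s-t|^2\quad\text{for all }s\in\Theta. \tag{2.2}$$

Put $V=\Theta^\circ\setminus\overline Q$ and $N=\Theta^\circ\setminus(Q\cup V)$. All three sets depend on $\Theta$ as well as on $f$.

Apart from boundedness, the prototypes of (2.2) are $(y-t)^2-1$ for standard normal errors and $(y-t)^2-y$ for a Poisson mean. Both are multiples of the score for heterogeneity, $f_t''/f_t$ (see Chesher, 1984). Unlike the log likelihood, such a function has a known mean, zero, when the fit is perfect.

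For compact $K\subset Q$, Lemma 2 below provides functions $\psi(y;t)$, bounded by a constant $B$, that satisfy (2.2) for every $t\in K$. Given an estimate $\tilde\theta$ with values in $\Theta$, computed from an independent sample, set

$$U_n=\frac1n\sum_{i=1}^n\psi\{Y_i;\tilde\theta(X_i)\}+B\Big\{\frac{2\log(2/\alpha)}n\Big\}^{1/2},$$

$$C_n(x)=\{s:|s-\tilde\theta(x)|^2\le 2\max(U_n,0)/\alpha\}. \tag{2.3}$$

Any $\tilde\theta$ may be used, in particular the cross-validated weighted maximum likelihood estimate.

## 3. Analysis of the attainable width

We impose the following conditions throughout. The response takes values in a Borel subset of a Euclidean space, and the densities are taken with respect to a $\sigma$-finite measure. On an open set $J\supset\Theta$, the density $f(y\mid t)$ is positive and twice continuously differentiable in $t$. Distinct values of $t$ give distinct distributions, and the Fisher information is nonsingular. With $g=\log f$,

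$$E_t\{|\nabla g(Y\mid t)|^4+|\nabla^2g(Y\mid t)|^2\}\ \text{ is bounded on compact subsets of }J. \tag{3.1}$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$.

By the Cauchy–Schwarz inequality, $\int_D(|\nabla f_s|+|\nabla^2f_s|)\le CP_s(D)^{1/2}$ for all Borel $D$, locally uniformly in $s$. The theorems of Scheffé and Vitali then show that $t\mapsto f_t$ is twice continuously differentiable as a map into $L^1$.

Let $D_1,D_2,\ldots$ be a countable algebra generating the Borel sets, with $D_1$ the whole sample space. Put

$$\Phi(y)=\{2^{-j}1_{D_j}(y)\}_{j\ge1}\in\ell^2,\qquad F(t)=E_t\Phi(Y).$$

Then $\|\Phi\|\le1$, and $G$ represents $t$ if and only if $\int F\,dG=F(t)$. The map $F$ is injective and has an injective derivative, so by compactness

$$c|s-t|\le\|F(s)-F(t)\|\le C|s-t|,\qquad s,t\in\Theta. \tag{3.2}$$

This supplies preliminary estimates in every model. Extend $F^{-1}$ coordinatewise to a Lipschitz map on $\ell^2$, project onto $\Theta$, and call the result $R$. For nonnegative weights $W_i(x)$ that sum to one and depend only on the regressors, let

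$$\tilde\theta(x)=R\Big\{\sum_iW_i(x)\Phi(Y_i)\Big\}. \tag{3.3}$$

By (3.2), its conditional mean squared error is at most

$$C\sum_iW_i(x)^2+C\Big\{\sum_iW_i(x)|\theta(X_i)-\theta(x)|\Big\}^2.$$

It is therefore consistent under the conditions that Chaudhuri and Dewanji (1995) place on the weights.

We need three lemmas. The first carries over to general models an argument of Vovk et al. (2005) and Barber (2020, Lemma 1).

**Lemma 1.** *Let $G(\cdot\mid x)$ be a Markov kernel with values in $\Theta$. Let $(X_i,T_i,Y_i)$, $1\le i\le n+1$, be independent, with $X_i\sim\mu$, $T_i\sim G(\cdot\mid X_i)$ and $Y_i\sim P_{T_i}$. An honest set computed from the first $n$ pairs $(Y_i,X_i)$ satisfies $\Pr\{\tau T_{n+1}\in C_n(X_{n+1})\}\ge1-\alpha$.*

**Proof.** By the theorems of Lusin and Tietze, followed by projection onto $\Theta$, a Borel function into $\Theta$ agrees with a continuous one outside a set of arbitrarily small $\mu$-measure. Hence (2.1) holds for all Borel $\theta$.

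Write $G(\cdot\mid x)$ as the law of $\gamma(x,U)$, with $\gamma$ Borel and $U$ uniform. Divide the regressor space into $k$ cells of measure $1/k$. On the $j$th cell put $\theta(x)=\gamma(x,U_j)$, with independent uniform $U_j$. Apply (2.1) and average over the $U_j$. When $X_1,\ldots,X_{n+1}$ fall in distinct cells, the conditional law of the parameters and responses is the one in the statement. This event has probability tending to one as $k\to\infty$. □

**Lemma 2.** *The set $Q$ is open. For every compact $K\subset Q$ there is a bounded measurable $\psi(y;t)$, Lipschitz in $t$ uniformly in $y$, such that*

$$1_K(t)|s-t|^2\le E_s\psi(Y;t)\le C|s-t|^2,\qquad s,t\in\Theta. \tag{3.4}$$

**Proof.** Let $\psi_0$ satisfy (2.2) at $t_0$, and put $\ell(s)=E_s\psi_0$. Then $\ell'(t_0)=0$ and $\nabla^2\ell(t_0)\ge2I_p$. The components of $\nabla f_{t_0}$ are linearly independent. So there is a bounded $R^p$-valued function $S$ such that $m(s)=E_sS(Y)$ has an invertible derivative at $t_0$. For $t$ near $t_0$, define

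$$\psi_0(y;t)=\psi_0(y)-\ell(t)-\ell'(t)\,m'(t)^{-1}\{S(y)-m(t)\}.$$

This function is bounded and Lipschitz in $t$. The map $s\mapsto E_s\psi_0(Y;t)$ vanishes with its gradient at $s=t$. As $t\to t_0$, it converges to $\ell$ uniformly on $\Theta$, together with two derivatives.

Hence, for $t$ near $t_0$, its Hessian is at least $I_p$ on a fixed ball around $t_0$, and its value is at least a positive constant outside that ball. It therefore lies between $c|s-t|^2$ and $C|s-t|^2$. Dividing by $c$ shows that $Q$ is open.

Now cover $K$ by finitely many such neighborhoods, with rescaled functions $\psi_j(y;t)$. Take $\psi=\sum_j\chi_j(t)\psi_j(y;t)$, where the $\chi_j\ge0$ are smooth, are compactly supported in these neighborhoods, and have sum at least one on $K$. □

The third lemma turns the failure of (2.2) on an open set into an exact mixture identity. Its proof adapts the farthest point argument of Straszewicz (1935).

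**Lemma 3.** *Every $t\in\Theta$ is represented by a measure carried by $\Theta\setminus V$.*

**Proof.** Suppose that $t$ is not, so that $t\in V$. The integrals $\int F\,dG$, with $G$ carried by the compact set $\Theta\setminus V$, form a compact convex subset of $\ell^2$ that does not contain $F(t)$. Hence there is $v\in\ell^2$ such that

$$\langle v,F(s)-F(t)\rangle\ge1\quad\text{for all }s\in\Theta\setminus V.$$

Put $\lambda(s)=\langle v,F(s)\rangle-\|F(s)\|^2/2$. Since $\|F\|\le1$, we have $\lambda(s)\ge\lambda(t)+1/2$ outside $V$. So $\lambda$ attains its minimum over $\Theta$ at some $t'\in V$. The inequality $\lambda(s)\ge\lambda(t')$ reads

$$\langle v-F(t'),F(s)-F(t')\rangle\ge\tfrac12\|F(s)-F(t')\|^2,\qquad s\in\Theta.$$

By (3.2), a multiple of the bounded function $\langle v-F(t'),\Phi(y)-F(t')\rangle$ satisfies (2.2) at $t'$. Thus $t'\in Q\cap V$, which is impossible. □

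### 3.1. Main results on the behavior of $w_n$

We first determine when honest sets can shrink.

**Theorem 3.1.** *Assume the conditions stated at the beginning of this section, and put $\bar\Delta=\int\Delta\{\theta_0(x)\}\mu(dx)$. Then*

$$w_n(\alpha)\ge\bar\Delta-2\alpha\operatorname{diam}(\tau\Theta)\ \text{ for every }n,\qquad\limsup_{n\to\infty}w_n(\alpha)\le4\bar\Delta/\alpha.$$

*Thus $w_n(\alpha)\to0$ for every $\alpha$ if and only if $\bar\Delta=0$. The upper bound is achieved, without knowledge of $\mu$ or $\theta_0$, by balls around any estimate from an independent sample that is consistent in $L^1(\mu)$.*

**Proof.** The pairs $(t,G)$ such that $G$ represents $t$ form a compact set in the weak topology. By the measurable maximum theorem, $\Delta$ is Borel and is attained by a Borel kernel $G_t$.

Apply Lemma 1 with $G(\cdot\mid x)=G_{\theta_0(x)}$. The data then have the same law as under $\theta_0$. So with probability at least $1-2\alpha$, the set $C_n(X_{n+1})$ contains both $\tau T_{n+1}$ and $\tau\theta_0(X_{n+1})$. The distance between these points has mean $\bar\Delta$ and is at most $\operatorname{diam}(\tau\Theta)$. This gives the lower bound.

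For the upper bound, choose continuous functions $a_j$ with $|a_j|\le2^{-j}$ whose span is dense in $C(\Theta)$, and put $a=(a_j)$. For probability measures $\pi$ on $\Theta^2$, define in $\ell^2\otimes\ell^2$

$$M(\pi)=\int a(t)\otimes F(s)\,\pi(dt,ds),\qquad \hat M=\frac1n\sum_{i=1}^na\{\tilde\theta(X_i)\}\otimes\Phi(Y_i).$$

Let $\rho$ be the supremum of $\int|\tau(s-t)|\,d\pi$ over all $\pi$ with $\|\hat M-M(\pi)\|^2<2/(\alpha n)$, and let $\rho=0$ if there is none. Given $\tilde\theta$, Chebyshev's inequality shows that the law of $(\tilde\theta(X),\theta(X))$ is such a $\pi$ with probability at least $1-\alpha/2$. By Markov's inequality, the ball with center $\tau\tilde\theta(x)$ and radius $2\rho/\alpha$ is honest.

Let $\pi_0$ be the law of $(\theta_0(X),\theta_0(X))$, and suppose that $M(\pi)=M(\pi_0)$. The coordinates belonging to $D_1$ show that the first marginals agree. The remaining coordinates show that $\pi(ds\mid t)$ represents $t$ for almost every $t$. Hence $\int|\tau(s-t)|\,d\pi\le\bar\Delta$.

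By weak compactness, for each $\varepsilon>0$ this integral is at most $\bar\Delta+\varepsilon$ whenever $M(\pi)$ is close enough to $M(\pi_0)$. Under $\theta_0$, consistency gives $\hat M\to M(\pi_0)$ in probability. As $\rho$ is bounded, $\limsup E\rho\le\bar\Delta$. The choice $\tilde\theta=\theta_0$ gives the bound on $w_n$. □

Our main result shows that, away from $N$, no rate other than $n^{-1/4}$ can occur for the full parameter.

**Theorem 3.2.** *Under the same conditions, $Q$ and $V$ are open, $N$ is nowhere dense, and the following hold for every $\alpha$.*

(a) *Always, $w_n(\alpha)\ge cn^{-1/4}$.*

(b) *If $\theta_0(X)\in Q$ almost surely, then $w_n(\alpha)\le Cn^{-1/4}$. Moreover, for compact $K\subset Q$ and all $\mu$ and $\theta$, the ball (2.3) covers $\theta(X)$ with probability at least $1-\alpha-\Pr\{\tilde\theta(X)\notin K\}$. Its expected radius is at most*

$$C\Big[\Big(E\int|\tilde\theta-\theta|^2d\mu\Big)^{1/2}+n^{-1/4}\Big],$$

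*where this last constant depends only on $f$, $\Theta$, $K$ and $\alpha$.*

(c) *Let $\tau$ be the identity. For every $n$, every honest $C_n(X)$ meets $\Theta\setminus V$ with probability at least $1-\alpha$ under $\theta_0$, and*

$$w_n(\alpha)\ge E\operatorname{dist}\{\theta_0(X),\Theta\setminus V\}-2\alpha\operatorname{diam}\Theta.$$

*Consequently, if $\tau$ is the identity and $\Pr\{\theta_0(X)\in N\}=0$, then either $w_n(\alpha)\asymp n^{-1/4}$ for every $\alpha$, or $\inf_nw_n(\alpha)>0$ for all sufficiently small $\alpha$.*

**Proof.** The set $N$ is contained in the boundary of the open set $Q$, and so is nowhere dense.

(a) Choose a unit vector $v$ with $\tau v\ne0$. For $t$ in the range of $\theta_0$ and small $r>0$, put $a=f_{t+rv}^{1/4}$ and $b=f_{t-rv}^{1/4}$. By (3.1), $\nabla f_s^{1/4}$ is bounded in $L^4$ and $\nabla^2f_s^{1/2}$ is bounded in $L^2$, uniformly on $\Theta$. Taylor's formula and Minkowski's inequality give

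$$\|a-b\|_4\le Cr,\qquad\|(a^2+b^2)/2-f_t^{1/2}\|_2\le Cr^2.$$

We also have

$$0\le\Big(\frac{a^4+b^4}2\Big)^{1/2}-\frac{a^2+b^2}2\le\frac{(a^2-b^2)^2}{4(a^2+b^2)}\le\frac{(a-b)^2}2.$$

So the Hellinger distance between $P_t$ and $(P_{t+rv}+P_{t-rv})/2$ is at most $Cr^2$. By convexity of the squared distance, the same bound holds for the uniform mixture over the segment with endpoints $t\pm rv$.

Use this uniform law, with $t=\theta_0(x)$, in Lemma 1. The law of the data is within $Cn^{1/2}r^2$ in total variation of their law under $\theta_0$. Take $r=cn^{-1/4}$, with $c$ so small that this is at most $(1-\alpha)/2$. For data generated under $\theta_0$ we obtain

$$\frac{1-\alpha}2\le\Pr\{\tau T_{n+1}\in C_n(X_{n+1})\}\le\frac{E\operatorname{diam}C_n(X_{n+1})}{2r|\tau v|}.$$

The last step conditions on $X_{n+1}$ and $C_n$. This proves (a).

(b) Condition on $\tilde\theta$. By Hoeffding's inequality and (3.4), with probability at least $1-\alpha/2$,

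$$\int1_K(\tilde\theta)|\tilde\theta-\theta|^2d\mu\le U_n.$$

Markov's inequality then gives the coverage. The upper bound in (3.4) yields

$$E\max(U_n,0)\le C\,E\int|\tilde\theta-\theta|^2d\mu+Cn^{-1/2},$$

and Jensen's inequality gives the bound on the radius. To bound $w_n$, take $\tilde\theta=\theta_0$ and choose a compact $K\subset Q$ with $\Pr\{\theta_0(X)\notin K\}\le\alpha/2$. Use the image under $\tau$ of (2.3), with $\alpha/2$ in place of $\alpha$.

(c) By Lemma 3, the measures on $\Theta\setminus V$ that represent $t$ form a nonempty set. This correspondence has a compact graph, so it has a Borel selection $G_t$. Lemma 1 with the kernel $G_{\theta_0(x)}$ gives the first assertion. Also $\Delta(t)\ge\operatorname{dist}(t,\Theta\setminus V)$, so the second follows from Theorem 3.1. □

The proof of (a) follows the mixing argument that is standard in the Gaussian case (cf. Li, 1989). By (b), a procedure with no knowledge of $\theta_0$ reaches the order $n^{-1/4}$ whenever a $K$-valued smoother does. For a less accurate smoother, the radius is at most a constant times its root mean squared error.

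The description of $N$ cannot be improved. On a small interval $\Theta$ around zero, take three outcomes with probabilities

$$\tfrac13+t,\qquad\tfrac13+u(t),\qquad\tfrac13-t-u(t),$$

where $u$ is small, smooth and strictly convex. The functions $E_s\psi$ are the linear combinations of $1$, $s$ and $u(s)$. Hence $Q=\{u''>0\}$ and $N=\{u''=0\}$ within $\Theta^\circ$. The zero set of $u''$ can be any closed nowhere dense set. For $u(t)=t^4$ and $\theta_0\equiv0$, the arguments for (a) and (b), with fourth powers in place of squares, give $w_n\asymp n^{-1/8}$.

We next identify $Q$ from the likelihood. Consider the equation in $L^1$

$$\tfrac12\operatorname{tr}(A\nabla^2f_t)+b\cdot\nabla f_t+\int\{f_s-f_t-(s-t)\cdot\nabla f_t\}\,\nu(ds)=0. \tag{3.5}$$

A *solution at $t$* consists of a nonnegative definite matrix $A$, a vector $b$ and a measure $\nu$ on $\Theta\setminus\{t\}$, none depending on $y$, such that

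$$0<\operatorname{tr}A+\int|s-t|^2\nu(ds)<\infty.$$

The left side of (3.5) is the generator of a Lévy process acting on the parameter. The same form appears in the maximum principle of Courrège (1965).

**Theorem 3.3.** *Assume the same conditions.*

(a) *A point $t\in\Theta^\circ$ belongs to $Q$ if and only if (3.5) has no solution at $t$.*

(b) *If (3.5) has no solution with $\nu=0$ at $t_0\in J$, then $Q=\Theta^\circ$ for every $\Theta$ contained in a sufficiently small neighborhood of $t_0$.*

**Proof.** (a) Let $\psi$ satisfy (2.2). Then $E_s\psi$ has gradient zero and Hessian at least $2I_p$ at $s=t$. The integral of $\psi$ against the left side of (3.5) is therefore at least $\operatorname{tr}A+\int|s-t|^2d\nu$. So there is no solution.

For the converse, consider the compact set of pairs $(r,v)$ with $r\ge0$, $|v|=1$ and $t+rv\in\Theta$. On it define the continuous $L^1$-valued map

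$$H(r,v)=\int_0^1(1-z)\,v^T\nabla^2f_{t+zrv}\,v\,dz.$$

It equals $r^{-2}(f_{t+rv}-f_t-rv\cdot\nabla f_t)$ for $r>0$, and $v^T\nabla^2f_tv/2$ for $r=0$. The integrals $\int H\,d\Pi$, over probability measures $\Pi$, form a compact convex subset of $L^1$.

Suppose this set meets the span of the components of $\nabla f_t$. Then (3.5) has a solution, in which $A=\int_{r=0}vv^Td\Pi$ and $\nu$ is the image of $r^{-2}1_{\{r>0\}}\Pi$ under $(r,v)\mapsto t+rv$.

Otherwise the Hahn–Banach theorem gives a bounded $\psi$ with $\int\psi\nabla f_t=0$ and $\int\psi H(r,v)\ge1$ for all $(r,v)$. Then $\psi-E_t\psi$ satisfies (2.2).

(b) Apply the same separation at $t_0$ to the pairs with $r=0$. It gives a bounded $\psi$ for which $E_s\psi$ has gradient zero and a positive definite Hessian at $t_0$. After centering and rescaling, (2.2) holds on a small closed ball around $t_0$. Apply Lemma 2 with this ball as the parameter set. It shows that (2.2) can be satisfied on the ball for every $t$ in a neighborhood of $t_0$. Any $\Theta$ inside that neighborhood has $Q=\Theta^\circ$. □

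### 3.2. Exponential and location–scale families

Two extreme cases of Theorem 3.2 will recur. If $Q=\Theta^\circ$, then $w_n(\alpha)\asymp n^{-1/4}$ for all $\theta_0$, $\tau$ and $\alpha$. If $Q$ is empty, then every honest set for $\theta(X)$ reaches the boundary of $\Theta$ with probability at least $1-\alpha$, whatever the sample size. For binary responses the latter is the phenomenon found by Vovk et al. (2005) and Barber (2020).

**Theorem 3.4.** *Let $f(y\mid t)=\exp\{t\cdot Z(y)-\Lambda(t)\}$ be a minimal exponential family, with $J$ the interior of its natural parameter space. Let $\mathcal S$ be the support of $Z(Y)$.*

(a) *If $\mathcal S$ contains an interior point of its convex hull, then $Q=\Theta^\circ$ for every $\Theta$.*

(b) *The set $Q$ is empty for every $\Theta$ if and only if $\mathcal S$ lies on a quadric $z^TAz+b\cdot z+b_0=0$ with $A$ nonzero and nonnegative definite.*

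*In particular, for $p=1$, $Q$ is empty if $\mathcal S$ has two points, and $Q=\Theta^\circ$ otherwise.*

**Proof.** Put $\bar z=z-\nabla\Lambda(t)$. After division by $f_t$, equation (3.5) says that the continuous function

$$\Psi(z)=\tfrac12\{\bar z^TA\bar z-\operatorname{tr}A\nabla^2\Lambda(t)\}+b\cdot\bar z+\int\{e^{(s-t)\cdot z-\Lambda(s)+\Lambda(t)}-1-(s-t)\cdot\bar z\}\,\nu(ds)$$

vanishes on $\mathcal S$. Its Hessian is

$$A+\int(s-t)(s-t)^Te^{(s-t)\cdot z-\Lambda(s)+\Lambda(t)}\nu(ds),$$

which is everywhere nonnegative definite with positive trace. By convexity, $\Psi\le0$ on the convex hull of $\mathcal S$. Under (a), $\Psi$ would have a local maximum, which this Hessian excludes. Theorem 3.3(a) now proves (a).

If $\nu=0$, the equation $\Psi=0$ is a quadric of the stated kind. Conversely, suppose that $\mathcal S$ lies on such a quadric. Write it in terms of $\bar z$ and take expectations under $P_t$ to identify the constant term. This gives a solution with $\nu=0$ at every $t$. Part (b) follows from the two parts of Theorem 3.3. □

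Poisson regression, binomial regression with at least two trials, and gamma regression with known shape fall under (a). The multinomial model with one trial, the von Mises model and the two-parameter normal model fall under (b).

The gamma model with unknown shape $a$ and rate $\beta$ shows that $\nu$ is needed in (3.5). The curve $(\log y,y)$ lies on no quadric, so $Q=\Theta^\circ$ for small $\Theta$. However,

$$\partial_\beta f_{a,\beta}=(a/\beta)(f_{a,\beta}-f_{a+1,\beta}).$$

Hence $(a,\beta)\in V$ whenever both $(a,\beta)$ and $(a+1,\beta)$ lie in $\Theta^\circ$.

Now consider $Y=m(X)+\sigma(X)\varepsilon$, with $\theta=(m,\sigma)$ and $J=R\times(0,\infty)$. The error $\varepsilon$ is independent of $X$. It has a known, positive, twice continuously differentiable density $\varphi$ on the line, with

$$E\big[(1+\varepsilon^4)\{(\log\varphi)'(\varepsilon)^4+(\log\varphi)''(\varepsilon)^2\}\big]<\infty.$$

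The conditions of this section then hold. A representing measure corresponds to a solution of

$$\varepsilon\overset d=M+S\varepsilon,\qquad(M,\log S)\text{ bounded and independent of }\varepsilon. \tag{3.6}$$

We call the solution $(M,S)=(0,1)$ trivial.

**Theorem 3.5.** *In this location–scale model the following hold.*

(a) *If (3.6) has only the trivial solution, then $Q=\Theta^\circ$ for every $\Theta$. This is the case for logistic and extreme value errors.*

(b) *If (3.6) has another solution, then for each $\theta_0$ and all sufficiently large $\Theta$, we have $\inf_nw_n(\alpha)>0$ for small $\alpha$. This holds also for the location alone and for the scale alone.*

(c) *The set $Q$ is empty for every $\Theta$ if and only if, up to location and scale, $\varphi$ is normal or*

$$\varphi(y)\propto(1+y^2)^{-a}\exp(b\arctan y),\qquad a>\tfrac12,\ b\in R. \tag{3.7}$$

*For these densities the conclusion of (b) holds for every $\Theta$. For any other $\varphi$, $Q=\Theta^\circ$ whenever $\Theta$ lies in a sufficiently small neighborhood of a given point.*

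**Proof.** (a) Choose a parameter set $\Theta_1$ whose interior contains $\Theta$, and let $Q_1$ and $V_1$ be its sets $Q$ and $V$. Each point of $\Theta_1$ is represented only by its own point mass. By Lemma 3, $V_1$ is empty, so $Q_1$ is dense in $\Theta_1$.

Given $t\in\Theta^\circ$, take $t'\in Q_1$ near $t$, with a function $\psi$ as in (2.2). Let $\gamma(y)=a+by$, $b>0$, carry $P_t$ to $P_{t'}$. It acts on parameters by $\gamma(m,\sigma)=(a+bm,b\sigma)$. If $t'$ is near enough to $t$, then $\gamma\Theta\subset\Theta_1$. Thus, for $s\in\Theta$,

$$E_s\psi\{\gamma(Y)\}=E_{\gamma s}\psi(Y)\ge b^2|s-t|^2,$$

with value zero at $s=t$. Hence $t\in Q$.

For logistic errors and for errors with distribution function $\exp(-e^{-y})$, we have an absolutely convergent expansion

$$\Pr(\varepsilon>y)=\sum_{k\ge1}c_ke^{-ky},\qquad y>0.$$

Here $c_k=(-1)^{k-1}$ and $c_k=(-1)^{k-1}/k!$, respectively, so no $c_k$ vanishes. Let $(M,S)$ solve (3.6), and put $\kappa=1/S$. For all large $y$,

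$$\sum_kc_ke^{-ky}=\sum_kc_kE(e^{k\kappa M}e^{-k\kappa y}),$$

again with absolute convergence. Uniqueness of Laplace transforms gives the identity of locally finite signed measures

$$\sum_kc_k\delta_k=\sum_kc_kE(e^{k\kappa M}\delta_{k\kappa}). \tag{3.8}$$

Suppose that $\kappa$ is not an integer with positive probability. Let $\kappa_0>0$ be its essential infimum on that event. Evaluate (3.8) on the nonintegers in $[\kappa_0,2\kappa_0)$. The left side and all terms with $k\ge2$ give zero, while the term $k=1$ does not. This contradiction shows that $\kappa$ is almost surely an integer.

For a prime $r$ exceeding the upper bound of $\kappa$, comparison of the masses at $r$ gives $E(e^{rM}1_{\{\kappa=1\}})=1$. Letting $r\to\infty$ shows first that $\Pr(M>0,\kappa=1)=0$, and then that $\Pr(M=0,\kappa=1)=1$. The extreme value law for minima follows by reflection.

(b) If $S=1$ almost surely in (3.6), the characteristic function of $M$ equals one near zero, so $M=0$. If $M=0$ almost surely, the same argument applied to $\log|\varepsilon|$ gives $S=1$. A nontrivial solution therefore has both $\Pr(M\ne0)>0$ and $\Pr(S\ne1)>0$.

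The law of $(m+\sigma M,\sigma S)$ represents $(m,\sigma)$. For large $\Theta$, it is carried by $\Theta$ for all $(m,\sigma)$ in the range of $\theta_0$. Thus $\bar\Delta>0$ for the identity and for either coordinate, and Theorem 3.1 applies.

(c) By invariance, (3.5) has a solution with $\nu=0$ at every point or at none. At $(m,\sigma)=(0,1)$,

$$\partial_mf=-\varphi',\quad\partial_\sigma f=-(y\varphi)',\quad\partial_m^2f=\varphi'',\quad\partial_m\partial_\sigma f=(y\varphi)'',\quad\partial_\sigma^2f=(y^2\varphi)''.$$

Such a solution therefore exists if and only if

$$(q\varphi)''=(l\varphi)'$$

for an affine function $l$ and a nonzero polynomial $q\ge0$ of degree at most two.

Integrating once shows that $q\varphi'+(q'-l)\varphi$ is constant. After division by $1+|y|$ this function is integrable, by our moment condition. The constant must therefore be zero, and $q\varphi'/\varphi$ is affine. There are three cases.

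- If $q$ is constant, $\varphi$ is normal.
- If $q$ is quadratic with no real zero, integration gives (3.7), up to location and scale.
- If $q$ has a double zero, continuity of $\varphi'/\varphi$ forces the affine function to vanish identically. Then $\varphi$ is constant, which is impossible.

Conversely, the normal density satisfies the equation with $q=1$, and (3.7) satisfies it with $q=1+y^2$. Theorem 3.3 gives the assertions about $Q$. Finally, when $Q$ is empty, Lemma 3 represents every interior point by a measure on the boundary. This is a nontrivial solution of (3.6), so the proof of (b) gives $\bar\Delta>0$. □

The densities (3.7) form Pearson's type IV and include Student's. For normal errors (3.5) is the heat equation, and for Cauchy errors it is Laplace's equation. It is known that type IV laws arise as exponential functionals of Brownian motion (Paulsen, 1993) and as stationary laws of diffusions with quadratic variance (Forman and Sørensen, 2008). Equation (3.6) is the perpetuity equation studied by Vervaat (1979). Theorem 3.5 shows that these properties govern the existence of honest confidence sets. On the logarithmic scale, part (a) covers uncensored Weibull regression in which both shape and scale are unknown functions.

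### 3.3. Leave-one-out cross-validation as a measure of error

On $Q$, the independent sample in (2.3) can be dispensed with if error is measured at the design points. Condition on the regressors, and let $\theta_i=\theta(X_i)$ be arbitrary points of $\Theta$. For each $h$ in a finite set $\mathcal H$, let $W_{ij}(h)$ be nonnegative weights that depend only on the regressors, with $W_{ii}(h)=0$ and $\sum_jW_{ij}(h)=1$. We consider leave-one-out estimates

$$\hat\theta_h^{(i)}=R\Big\{\sum_jW_{ij}(h)Z(Y_j)\Big\}. \tag{3.9}$$

Here $Z$ takes values in a separable Hilbert space, $\sup_{t\in\Theta}E_te^{c\|Z(Y)\|}<\infty$ for some $c>0$, and $R$ is a Lipschitz map into a compact set $K\subset Q$.

In an exponential family, the weighted maximum likelihood estimate over a convex $K$ has this form, because $\Lambda$ is strongly convex on $K$. In a general model, so does (3.3) after projection onto a convex $K$. With $\psi$ from Lemma 2, put

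$$CV(h)=\frac1n\sum_{i=1}^n\psi(Y_i;\hat\theta_h^{(i)}),\qquad L(h)=\frac1n\sum_{i=1}^n|\hat\theta_h^{(i)}-\theta_i|^2.$$

**Theorem 3.6.** *For estimates of the form (3.9) there is a constant $C$, not depending on the design, the weights or the $\theta_i$, with the following property. For $0<\delta<1$, with probability at least $1-\delta$,*

$$L(h)-\epsilon_n\le CV(h)\le CL(h)+\epsilon_n\quad\text{for all }h\in\mathcal H,$$

*where $\epsilon_n=Cn^{-1/2}\log(2|\mathcal H|/\delta)$.*

**Proof.** We use the resampling method of Chatterjee (2007). Fix $h$, write $\ell(s,t)=E_s\psi(Y;t)$, and put

$$\xi_i=\psi(Y_i;\hat\theta_h^{(i)})-\ell(\theta_i,\hat\theta_h^{(i)}),\qquad T=\sum_i\xi_i.$$

Let $T^{(i)}$ be $T$ with $Y_i$ replaced by an independent copy $Y_i'$. Let $\omega_i=\sum_jW_{ji}(h)$, so that $\sum_i\omega_i=n$. Boundedness and the Lipschitz conditions give

$$|T-T^{(i)}|\le C\{1+\omega_i\|Z(Y_i)-Z(Y_i')\|\}.$$

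Hence $\|T-T^{(i)}\|_k\le C(1+k\omega_i)$ for integers $k\ge1$.

Given $Y_i'$ and the responses other than $Y_i$, the bounded variable $\xi_i$ has mean zero. Also $T^{(i)}$ has the same law as $T$. By the mean value theorem and Hölder's inequality,

$$ET^{2k}=\sum_iE\big[\xi_i\{T^{2k-1}-(T^{(i)})^{2k-1}\}\big]\le Ck\sum_i\|T-T^{(i)}\|_k\,\|T\|_{2k}^{2k-2}.$$

Thus $\|T\|_{2k}\le Ckn^{1/2}$. Apply Markov's inequality with $k=\lceil\log(2|\mathcal H|/\delta)\rceil$, take a union bound over $h$, and use (3.4). □

The bound is simultaneous in $h$, so it holds at the value $\hat h\in\mathcal H$ selected by likelihood cross-validation. With probability at least $1-\delta$, the balls with centers $\hat\theta^{(i)}_{\hat h}$ and squared radius $\{CV(\hat h)+\epsilon_n\}/\alpha$ then cover all but a fraction $\alpha$ of the $\theta_i$. The Fisher information is bounded above and below on $\Theta$, so $L$ is equivalent to the weighted squared error of Chaudhuri and Dewanji (1995), divided by $n$. In contrast, if $\theta_0(X)\in V$ with positive probability, no honest upper bound for the integrated squared error of an estimate can tend to zero at all confidence levels. Markov's inequality would turn such a bound into sets excluded by Theorem 3.2(c).

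These results assume that $f$ is correctly specified, and they concern average coverage only. The constants depend on $\Theta$ and $K$ and may be large. In Theorem 3.5(a) we have proved that $\psi$ exists without giving a formula for it. For a single component of $\theta$ in a general model, Theorem 3.1 decides whether honest intervals can shrink, but we have determined their rate only on $Q$.
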